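# Optimal two-sided linkage designs for estimating causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounder that is missing from a primary file can often be recovered by linkage to a supplementary file. When links are costly, the choice of records to link is usually treated as two-phase sampling, in which every link starts from the primary file. If both files can be read before linkage, however, a link can start from either one. We determine the local asymptotic minimax variance for the average treatment effect over all estimators and all sequential designs that link a given fraction of the units. Under every design, the limiting probability that a unit stays unlinked factors into a function of its primary record and a function of its supplementary record. The bound is an explicit minimum over such products, and a two-stage design with a doubly robust estimator attains it. For small budgets the solution is a two-sided form of Neyman allocation. The gain over every design that starts from only one file can be arbitrarily large, even with binary variables and strong overlap.

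*Keywords:* Broken sample; Causal inference; Linked data; Neyman allocation; Two-phase sampling.

## 1 Introduction

Observational studies often lack a confounder that some other database records. Linking the two sources supplies the confounder, but each link may require consent, clerical work, or a request to a trusted third party. The investigator must then decide which records to link. When both sources are available in de-identified form, there are two ways to spend a link. One can choose a patient in the claims file and request the matching laboratory record, or choose an unusual laboratory record and request the matching claim.

The causal inference literature has studied the first option. Yang and Ding (2020) combined a main sample with a validation subsample containing additional confounders. Luo, Zhang and Li (2023) proposed a triply robust estimator for linked data and derived the best linkage fraction for it when the linked cohort is a simple random sample. Both fit within two-phase sampling, whose efficiency theory is due to Robins, Rotnitzky and Zhao (1994); see Harada and Taguri (2025) for weighted treatment effects. Optimal second-phase probabilities follow the rule of Neyman (1938), developed for semiparametric estimators by Gilbert, Yu and Rotnitzky (2014) and for prediction-assisted inference by Ma and Candès (2026). For experiments and covariate-based sampling, Armstrong (2022) showed that sequential designs cannot improve on the best independent allocation.

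A separate literature concerns the information in unlinked records. Bickel, Ritov and Wellner (1991) obtained efficiency bounds when both marginal laws are known, and Berrett (2024) did so when independent incomplete samples are available. Two unlinked files on the same units are dependent and form a *broken sample* (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). For completely unlinked files, Harchaoui, Liu and Pal (2020) expanded the conditional mean of a linear statistic under integrability and spectral conditions. Cao et al. (2026) studied which joint counts to retain for a finite-sample testing problem. To our knowledge, the optimal choice of links from both files has not been studied.

This paper asks how accurately the average treatment effect (ATE) can be estimated when each link may start from either file and may depend on everything seen so far. We characterize the limits of all such designs, derive the exact efficiency bound, and construct a procedure that attains it. Two features distinguish the problem from two-phase sampling. The likelihood contains a sum over all matchings of an adaptively selected set of records. Also, the set of limiting designs is in general not convex, so we cannot rely on a single least favorable direction. We handle both with a conditional information inequality that moves the parameter and the unknown matching together.

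Section 2 describes the designs and their limits. Section 3 gives the bound and the estimator. Section 4 derives the two-sided Neyman allocation and compares it with two-phase sampling. Section 5 works out two examples, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Notation, assumptions, and linkage designs

Let $Z$ be a binary treatment, $Y_0,Y_1$ the potential outcomes, and $Y=Y_Z$ the observed outcome. The primary record of a unit is $W=(X,Z,Y)$, where $X$ denotes baseline covariates. Its supplementary record is a vector $V$ of further covariates. The complete records $O_i=(W_i,V_i)$, $i=1,\dots,n$, are independent Euclidean vectors with law $P$. We write $Pf=\int f\,dP$, $\pi(X,V)=\mathrm{pr}(Z=1\mid X,V)$ and $\mu(Z,X,V)=E(Y\mid Z,X,V)$.

**Assumption 1.** $Z\perp\!\!\!\perp (Y_0,Y_1)\mid (X,V)$.

**Assumption 2.** For constants $\pi_0>0$ and $M_0$, we have $\pi_0\le\pi\le1-\pi_0$ and $E(Y^4\mid Z,X,V)\le M_0$.

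**Assumption 3.** $P$ has a positive density $r(w,v)$ with respect to the product of its marginals $P_W\otimes P_V$.

Assumption 3 says that no pairing of two records can be excluded with certainty. It rules out variables common to both files, in line with the description of the supplementary data in Luo et al. (2023). The density $r$ need not be bounded or continuous.

The ATE equals $\tau(P)=E\{\mu(1,X,V)-\mu(0,X,V)\}$. With complete linkage, its efficient influence function is $\psi=\varphi-\tau$ (Hahn, 1998), where

$$
\varphi(O)=\mu(1,X,V)-\mu(0,X,V)+\Big\{\frac{Z}{\pi(X,V)}-\frac{1-Z}{1-\pi(X,V)}\Big\}\{Y-\mu(Z,X,V)\}.
$$

Put $\sigma^2=P\psi^2$.

The investigator first sees $W_1,\dots,W_n$ and, in an independent uniformly random order, $V_1,\dots,V_n$. A *lookup* selects an unlinked record in either file and reveals its partner. A *design with budget* $c\in(0,1)$ makes at most $cn$ lookups. Each choice may depend on both files, on earlier answers, and on an independent random seed. Let $H$ denote all of this information at the end of the study. Let $R_i$ indicate that unit $i$ has been linked, and let $U=\{i:R_i=0\}$.

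To describe which units remain unlinked, let $\mathcal B$ be the set of $[0,1]$-valued functions of $(w,v)$, with the weak topology of $L_2(P)$. This space is compact and metrizable. A possibly random $q\in\mathcal B$ is a *profile* of a sequence of designs if, along some subsequence,

$$
n^{-1}\sum_{i\in U}f(O_i)\to P(qf)\quad\text{in distribution, for every bounded }f.
$$

Thus $q(w,v)$ is the limiting probability that a unit with records $(w,v)$ stays unlinked. Define

$$
\mathcal Q_c=\{q(w,v)=a(w)b(v):\ 0\le a,b\le 1,\ Pq\ge 1-c\}.
$$

**Theorem 1.** *Under Assumption 3, every sequence of designs with budget $c$ has a profile, and each of its profiles lies in $\mathcal Q_c$ almost surely. Conversely, every element of $\mathcal Q_c$ is the profile of a sequence of designs with budget $c$.*

The converse uses a *product design*. Independently flag each primary record with probability $1-a(W)$ and each supplementary record with probability $1-b(V)$. Then look up the flagged records that are not already linked. The linkage probability is $\rho=1-ab$, as in a dual-frame survey (Hartley, 1962). Theorem 1 shows that sequential choice and reasoning by elimination produce no other limits. Two-phase sampling is the case $b\equiv1$.

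## 3 Efficiency bound and estimation

### 3.1 The efficiency bound

Call a function *additive* if it has the form $e(w,v)=g(w)+h(v)$ with $g,h$ real and measurable. The sample mean of an additive function can be computed without any links. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define

$$
\Lambda(q,e)=P\Big\{\frac{q}{1-q}(\varphi-e)^2\Big\},\qquad
\Lambda(q)=\inf_{e\text{ additive}}\Lambda(q,e),\qquad
\Lambda_c=\inf_{q\in\mathcal Q_c}\Lambda(q). \tag{1}
$$

For a vector $s=(s_1,\dots,s_k)$ of bounded mean-zero functions, define the local alternatives $dP_{n,t}=(1+n^{-1/2}t^{\mathrm T}s)\,dP$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) Some $q\in\mathcal Q_c$ and additive $e$ satisfy $\Lambda(q,e)=\Lambda_c$. For each $\ell<\sigma^2+\Lambda_c$, there are a vector $s$ and finite constants $M,M'$ such that every sequence of designs with budget $c$ and every sequence of estimators $\widehat\tau=\widehat\tau(H)$ satisfy*

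$$
\liminf_{n\to\infty}\ \sup_{\|t\|_\infty\le M}E_{n,t}\min\big[n\{\widehat\tau-\tau(P_{n,t})\}^2,\,M'\big]\ \ge\ \ell. \tag{2}
$$

*(b) Let $\mathcal Q\subseteq\mathcal Q_c$ be closed. For design sequences whose profiles all lie in $\mathcal Q$ almost surely, the same conclusion holds for each $\ell<\sigma^2+\inf_{q\in\mathcal Q}\Lambda(q)$.*

The term $\Lambda_c$ is the variance added by incomplete linkage. Taking $\mathcal Q=\{q\}$ in part (b) gives a bound for a partially broken sample with a prescribed linkage probability.

### 3.2 Attaining the bound

We select the design from a small pilot, as in Hahn, Hirano and Karlan (2011), and use cross-fitting (Chernozhukov et al., 2018). Fix a list of all quadruples $(a,b,g,h)$ of rational-valued step functions on finite dyadic partitions such that $0\le a,b\le1$ and $\sup ab<1$. By repeating entries, arrange that the $j$th has $1-ab\ge1/j$ and $|g+h|\le j$. The list does not depend on $P$.

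1. Link the first $2\lceil\sqrt n\rceil$ primary records. Fit $\pi$ and $\mu$ on the first half of this pilot to obtain $\widetilde\varphi$. Let $\widetilde{\mathbb P}$ be the average over the second half.
2. Among the first $\lfloor\log n\rfloor$ entries with $\widetilde{\mathbb P}(1-ab)\le c-1/\log n$, choose $(\widehat a,\widehat b,\widehat g,\widehat h)$ to minimize $\widetilde{\mathbb P}\{ab(1-ab)^{-1}(\widetilde\varphi-g-h)^2\}$.
3. Apply the product design $(\widehat a,\widehat b)$ to the remaining $N$ units.
4. Split these units into two halves by primary index. For each half, fit $\pi$ and $\mu$ from the pilot and the linked pairs of the other half to obtain $\widehat\varphi$.

With $\widehat\rho=1-\widehat a\widehat b$ and $\widehat e=\widehat g+\widehat h$, the estimator is the following average over the $N$ units:

$$
\widehat\tau_{\rm ts}=\frac1N\sum_i\Big[\widehat g(W_i)+\widehat h(V_i)+\frac{R_i}{\widehat\rho(O_i)}\{\widehat\varphi(O_i)-\widehat e(O_i)\}\Big]. \tag{3}
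$$

If no entry qualifies in Step 2, or the budget runs out, we stop and report zero. The fits in Step 4 may use the known weights $1/\widehat\rho$. Below, $\|\widehat\mu-\mu\|_2$ is the sum of the $L_2(P)$ errors in the two treatment arms.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, the fitted outcome means are uniformly bounded, and the fitted propensity scores are uniformly bounded away from 0 and 1.*

*(a) If each fit in Step 4 is $L_2$-consistent for either $\pi$ or $\mu$, then $\widehat\tau_{\rm ts}$ is consistent.*

*(b) Suppose that all fits satisfy $\|\widehat\pi-\pi\|_2+\|\widehat\mu-\mu\|_2=o_p\{(\log n)^{-1/2}\}$, and that those in Step 4 satisfy $\|\widehat\pi-\pi\|_2\|\widehat\mu-\mu\|_2=o_p(n^{-1/2})$. Then, for every $s$ and every bounded sequence $t_n$, under $P_{n,t_n}$,*

$$
\sqrt n\{\widehat\tau_{\rm ts}-\tau(P_{n,t_n})\}\to N(0,\ \sigma^2+\Lambda_c)\quad\text{in distribution.}
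$$

The product condition is the usual one for complete data. Under the conditions of part (b), the risk of $\widehat\tau_{\rm ts}$ in (2) has upper limit at most $\sigma^2+\Lambda_c$ for all $s,M,M'$. Hence $\sigma^2+\Lambda_c$ is the exact local asymptotic minimax variance. No model is needed for the dependence between the two files.

## 4 Extensions and connections

### 4.1 Two-sided Neyman allocation

For small budgets, problem (1) becomes convex. Let $\mathrm{sd}(\cdot\mid\cdot)$ denote the conditional standard deviation, taken to be infinite when the conditional second moment is infinite. Define

$$
\kappa=\inf_{\varphi_1+\varphi_2=\varphi}\big[E\{\mathrm{sd}(\varphi_1\mid W)\}+E\{\mathrm{sd}(\varphi_2\mid V)\}\big], \tag{4}
$$

where $\varphi_1$ and $\varphi_2$ are measurable functions of $O$.

**Theorem 4.** *Under Assumptions 1–3, $\Lambda_c\le\kappa^2/c$ for all $c$, and*

$$
\lim_{c\downarrow0}c\Lambda_c=\kappa^2 .
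$$

*Moreover, $\kappa\ge E(\varphi s)$ for every function $s$ with $E(s\mid W)=E(s\mid V)=0$, $E(s^2\mid W)\le1$ and $E(s^2\mid V)\le1$.*

The corresponding rule splits the influence function into two parts and assigns one part to each file. Primary records are flagged at a rate proportional to $\mathrm{sd}(\varphi_1\mid W)$, and supplementary records at a rate proportional to $\mathrm{sd}(\varphi_2\mid V)$. The last assertion of the theorem can be used to certify that a split is optimal.

### 4.2 Connection with two-phase sampling

As $c\downarrow0$, the asymptotic variance of each of the following procedures, multiplied by $c$, tends to a constant:

| Design and estimator | Constant |
|---|---|
| Random linkage, estimator of Luo et al. (2023) with correct models | $E\{\mathrm{var}(\varphi\mid X)\}$ |
| Random linkage, efficient two-phase estimator | $E\{\mathrm{var}(\varphi\mid W)\}$ |
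| Neyman allocation, efficient two-phase estimator | $[E\{\mathrm{sd}(\varphi\mid W)\}]^2$ |
| Optimal two-sided design and estimator | $\kappa^2$ |

The constants are nonincreasing down the table. The first two comparisons are classical. In particular, the estimator of Luo et al. does not use $(Z,Y)$ from unlinked units, and in general it does not attain the two-phase efficiency bound. The last comparison follows by setting $\varphi_2=0$ in (4).

Under the cost constraint $C=n(C_1+cC_2)$ of Luo et al., with $C_2$ the price of a lookup, the smallest asymptotic variance at linkage fraction $c$ is $(C_1+cC_2)(\sigma^2+\Lambda_c)/C$. The next result describes the optimum at a fixed $c$.

**Proposition 5.** *Suppose that Assumptions 1–3 hold.*

*(a) $\Lambda_c=0$ if and only if $\varphi$ is additive on a rectangle $A\times B$ with $P(A\times B)\ge1-c$.*

*(b) Let $(q,e)$ be optimal, with $\rho=1-q$ bounded away from zero, and put $\zeta=(\varphi-e)/\rho$. Under the product design,*

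$$
E(\zeta\mid W,R=0)=E(\zeta\mid V,R=0)=0,
$$

$$
E(\zeta^2\mid W,R=0)=E(\zeta^2\mid V,R=0)=E(\zeta^2\mid R=0).
$$

Neyman allocation equalizes the variance of the weighted residual across primary records. By part (b), a two-phase design with probabilities bounded away from zero is strictly suboptimal unless that variance also happens to be constant across supplementary records.

### 4.3 Other causal estimands

The proofs of Theorems 2 and 4 and Proposition 5 use only that the estimand is continuously differentiable along bounded-score submodels, with a square-integrable gradient. They therefore apply with $\varphi$ replaced by the complete-data influence function of another smooth estimand. One example is the causal risk ratio when $E(Y_0)>0$.

## 5 Examples

Let $D$ be a binary function of $(X,V)$. Given $(X,V)$, let $Z$ and $Y=Y_0=Y_1$ be independent Bernoulli variables with mean $1/2+D/4$. Then $D$ is a confounder, $\tau=0$ and $\sigma^2=1$.

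### 5.1 A rare confounder

Let $X$ be absent, and let $D=V$ be Bernoulli with mean $p\le1/5$. The constants of Section 4.2 are as follows.

| Procedure | Constant | Value at $p=0.02$ |
|---|---|---|
| Random linkage, Luo et al. | $1$ | 1 |
| Random linkage, efficient two-phase | $p/2+O(p^2)$ | 0.00976 |
| Neyman allocation | $p(1-p)/4$ | 0.00490 |
| Optimal design | $7p^2/16$ | 0.000175 |

At a prevalence of 2%, Neyman allocation needs 28 times as many links as the optimal design in the small-budget limit. Here the optimal rule starts every link from the supplementary file.

### 5.2 An example that needs both files

Let $X,V_1,V_2$ be independent Bernoulli variables with means $p,p,1/2$. Let $V=(V_1,V_2)$ and $D=\max(V_1,XV_2)$.

**Proposition 6.** *Let $p,c\le1/10$. Then $\Lambda_c\le 3p^2/(2c)$. For design sequences that start all lookups from the same file, (2) holds for each $\ell<1+p/(400c)$.*

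The one-sided designs in this proposition may be sequential, and both the design and the estimator may use both files. At $c=p^2$, the optimal variance is at most $5/2$, whereas the bound for one-sided designs exceeds $1/(400p)$. The ratio is unbounded as $p\to0$.

## 6 Discussion

When two files can be read before they are linked, the design problem is symmetric in the files. Treating it as two-phase sampling can lose an arbitrarily large factor in variance. Sequential choice beyond a small pilot brings no further first-order gain.

We have assumed that the files cover the same units, share no variables, and can be linked without error at a common price. If $V$ must be newly measured, only two-phase designs are available. Theorem 4 takes $n\to\infty$ before $c\downarrow0$, so it does not cover budgets of order $o(n)$. Finally, the list in Section 3.2 establishes attainability but is not an efficient algorithm. Computing the optimum in (1), and allowing partial overlap between the files, are left open.

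# Supplementary Material

The lower bound combines exchangeable transpositions (Stein, 1986) with the van Trees argument (Gill and Levit, 1995), applied conditionally on the data as in Bacharach et al. (2019).

## S1 Preliminaries

In Sections S1–S3, $t$ is drawn from a fixed prior $\lambda$ on $[-M,M]^k$, possibly the point mass at zero, and the data are drawn from $P_{n,t}$. The likelihood ratio of the complete data with respect to $P^n$ has bounded second moment. Events whose probability tends to zero under $P$ therefore have the same property under this mixture.

### S1.1 Swaps and additive functions

The *swap* sends $o=(w,v)$ and $o'=(w',v')$ to $\bar o=(w,v')$ and $\bar o'=(w',v)$. Put

$$
\Delta f(o,o')=f(o)+f(o')-f(\bar o)-f(\bar o'),\qquad
\omega(o,o')=\frac{r(\bar o)r(\bar o')}{r(o)r(o')+r(\bar o)r(\bar o')}\in(0,1).
$$

If $q=ab$ and $dQ=q\,dP$, the measure $\omega\,dQ\,dQ$ is invariant under the swap. Also, $Q$ is equivalent to $P_W\otimes P_V$ restricted to the rectangle $\{a>0\}\times\{b>0\}$.

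A function $e$ is additive $Q$-almost everywhere if and only if $\Delta e=0$ almost everywhere under $Q\otimes Q$. For the nontrivial direction, use Fubini's theorem to fix a suitable $o'$.

If $e=g+h$, clip both $g$ and $h$ to $[-j,j]$ and call the sum $e^{(j)}$. Clipping is odd and 1-Lipschitz, so

$$
|e^{(j)}|\le|e|,\qquad e^{(j)}\to e\ \text{ pointwise}. \tag{S1}
$$

### S1.2 Empirical profiles

For a bounded kernel $K$ of $d$ arguments, define

$$
\widehat I_K=n^{-d}\sum K(O_{i_1},\dots,O_{i_d}),\qquad I_K(q)=\int K\,d(qP)^{\otimes d},
$$

where the sum is over distinct indices in $U$.

**Lemma S1.** *Each $I_K$ is continuous on $\mathcal B$. There are random elements $q_n\in\mathcal B$, determined by $(O_1,\dots,O_n,U)$, such that $\widehat I_K-I_K(q_n)\to0$ in probability for every bounded $K$.*

*Proof.* Take nested finite partitions $\Pi_l$ that generate the Borel sets, and let $l_n\to\infty$ with $|\Pi_{l_n}|=o(n)$. Under $P$, the empirical law $\mathbb P_n$ satisfies

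$$
E\sum_{C\in\Pi_{l_n}}|\mathbb P_n(C)-P(C)|\le(|\Pi_{l_n}|/n)^{1/2}\to0 .
$$

On each cell, let $q_n$ be the fraction of its sample units that belong to $U$, or zero if the cell is empty. Both assertions now hold when $K$ is a step kernel on a fixed $\Pi_l^d$.

For general $K$, choose a step kernel $K'$ with $\|K-K'\|_{L_1(P^d)}\le\eta$. Then $\sup_q|I_K(q)-I_{K'}(q)|\le\eta$. Moreover, $|\widehat I_K-\widehat I_{K'}|$ is at most $n^{-d}$ times the sum of $|K-K'|$ over all distinct sample indices, which has mean at most $\eta$. This proves the lemma under $P$, and hence under the mixture. ∎

In particular, the profiles of a design sequence are the subsequential limits in law of $q_n$ under $P$.

### S1.3 The conditional law of the matching

Write the supplementary file as $\widetilde V_1,\dots,\widetilde V_n$, with $V_i=\widetilde V_{\gamma(i)}$. Let $r_t=r(1+n^{-1/2}t^{\mathrm T}s)$. For fixed files and seed, every permutation containing the revealed pairs produces the same sequence of lookups and answers. Thus the law of $(t,\gamma)$ given $H$ is proportional to

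$$
\lambda(dt)\prod_{i=1}^n r_t(W_i,\widetilde V_{\gamma(i)}) \tag{S2}
$$

on those permutations. Define $\omega_t$ from $r_t$ in the same way as $\omega$ from $r$. Uniformly, $\omega_t-\omega=O(n^{-1/2})$.

Call $\chi(o,o')$ *odd* if it is bounded, is symmetric in its two arguments, and changes sign under the swap. Put

$$
T_\chi=\tfrac12n^{-3/2}\sum_{i\ne j\in U}(\omega_t\chi)(O_i,O_j).
$$

For a function $\Phi$ of $(t,\gamma,H)$, let $\Phi^{ij}$ be its value after exchanging the partners of $i$ and $j$. The weight (S2), multiplied by $\omega_t(O_i,O_j)$, is unchanged by this exchange. Therefore

$$
E(T_\chi\Phi\mid t,H)=\tfrac14n^{-3/2}\sum_{i\ne j\in U}E\{(\omega_t\chi)(O_i,O_j)(\Phi-\Phi^{ij})\mid t,H\}. \tag{S3}
$$

Writing $F_t=\omega_t\chi$, we also have, uniformly,

$$
T_\chi-T_\chi^{ij}=n^{-3/2}\sum_{l\in U\setminus\{i,j\}}\{\Delta F_t(\cdot,O_l)\}(O_i,O_j)+O(n^{-3/2}). \tag{S4}
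$$

Taking $\Phi=1$ and $\Phi=T_\chi$ in (S3) gives

$$
E(T_\chi\mid t,H)=0,\qquad E(T_\chi^2)=O(1). \tag{S5}
$$

## S2 The proof of Theorem 1

We first show that

$$
\mathcal Q_c=\{q\in\mathcal B:\ Pq\ge1-c,\ I_{\omega\chi}(q)=0\text{ for all odd }\chi\}. \tag{S6}
$$

A product $q=ab$ satisfies these equations by swap invariance. Conversely, take $\chi=q(o)q(o')-q(\bar o)q(\bar o')$. Swap invariance of $\omega\,dP\,dP$ gives $I_{\omega\chi}(q)=\frac12\int\omega\chi^2\,dP\,dP$, so $\chi=0$ almost everywhere. By Fubini's theorem we can fix $o'$ with $q(o')>0$ such that

$$
q(w,v)=q(w,v')\,q(w',v)/q(o')\quad\text{almost everywhere}.
$$

Thus $q=ab$. Since $ab\le1$ under a product measure, the product of the essential suprema of $a$ and $b$ is at most one. Rescaling gives $a,b\le1$. This proves (S6), and shows that $\mathcal Q_c$ is compact.

By compactness of $\mathcal B$, every subsequence of $q_n$ has a limit point $q$ in law. The budget gives $Pq\ge1-c$. By (S5),

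$$
\widehat I_{\omega\chi}=2n^{-1/2}T_\chi+O(n^{-1/2})\to0\quad\text{in probability}.
$$

Lemma S1 then gives $I_{\omega\chi}(q)=0$ almost surely. Apply this to a countable family that is $L_1(P^2)$-dense among the odd kernels. By (S6), $q\in\mathcal Q_c$ almost surely. This argument is valid under every prior $\lambda$.

For the converse, apply the law of large numbers to the product design. Stopping it when the budget is exhausted changes only $o_p(n)$ links. ∎

## S3 The proof of Theorem 2

### S3.1 A variational formula

Let $s$ and $f$ be bounded functions with $Ps=0$. Put $F=\omega\Delta f$ and $K(o,o',o'')=F(o,o')\{\Delta F(\cdot,o'')\}(o,o')$. Define the continuous function

$$
J_{s,f}(q)=2P(\psi s)-Ps^2+\tfrac12I_{F\Delta s}(q)-\tfrac14I_K(q),\qquad q\in\mathcal B.
$$

**Lemma S2.** *For $q\in\mathcal Q_c$, we have $\sup_{s,f}J_{s,f}(q)=\sigma^2+\Lambda(q)$. If $\Lambda(q)<\infty$, the infimum defining it is attained.*

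*Proof.* Let $Q=qP$ and $Lf(o)=\int(\omega\Delta f)(o,o')\,dQ(o')$. For bounded $f_1,f_2$, swap invariance gives

$$
Q(f_1Lf_2)=\tfrac14\int\omega\,\Delta f_1\,\Delta f_2\,dQ\,dQ,\qquad 0\le Q(f_1Lf_1)\le4Qf_1^2 .
$$

Hence $L$ extends to a bounded nonnegative self-adjoint operator on $L_2(Q)$, for which the same identity holds. Its kernel is the space $\mathcal A$ of additive functions in $L_2(Q)$. The functions $G=Lf$ with $f$ bounded are therefore dense in $\mathcal A^\perp$.

The identity also gives

$$
J_{s,f}(q)=2P(\psi s)-Ps^2+2Q(sG)-QG^2 .
$$

The function $\psi+qG$ has mean zero under $P$, so the supremum over $s$ is $P(\psi+qG)^2-QG^2$. Consequently $\sup_{s,f}J_{s,f}(q)=\sigma^2+\Lambda'$, where

$$
\Lambda'=\sup_{G\in\mathcal A^\perp}\big[2Q(\varphi G)-Q\{(1-q)G^2\}\big].
$$

If $\Lambda(q,e)<\infty$, then $e\in\mathcal A$. Replacing $\varphi$ by $\varphi-e$ and maximizing pointwise gives $\Lambda'\le\Lambda(q,e)$.

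Conversely, suppose that $\Lambda'<\infty$. Rescaling $G$ gives

$$
\{Q(\varphi G)\}^2\le\Lambda'\,Q\{(1-q)G^2\},\qquad G\in\mathcal A^\perp .
$$

By the Riesz theorem, there is $\xi$ with $Q\xi^2\le\Lambda'$ and $Q(\varphi G)=Q(\xi\sqrt{1-q}\,G)$ for all such $G$. Then $e=\varphi-\xi\sqrt{1-q}$ belongs to $\mathcal A$, and $\Lambda(q,e)\le\Lambda'$. ∎

Thus $\Lambda$ is lower semicontinuous on the compact set $\mathcal Q_c$. It is finite at $q\equiv1-c$, so an optimal pair $(q,e)$ exists.

### S3.2 The data determine the profile

**Lemma S3.** *For every continuous $J:\mathcal B\to\mathbb R$, we have $E|J(q_n)-E\{J(q_n)\mid H\}|\to0$.*

*Proof.* Given $H$, draw an independent copy of $(t,\gamma)$ from (S2), and let $q_n'$ be the resulting empirical profile. Let $(q,q')$ be any joint limit in law. Both components lie in $\mathcal Q_c$. For bounded additive $e$, the sum $\sum_{i\in U}e(O_i)$ is determined by $H$. By Lemma S1, $qP$ and $q'P$ therefore have the same marginals almost surely.

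This forces $q=q'$. Such uniqueness is classical (Csiszár, 1975), and the following argument needs no entropy condition. Equality of the marginals and Assumption 3 imply that $q$ and $q'$ are positive on the same rectangle. On it, write $\log(q/q')=g+h$. The function

$$
(q-q')(\arctan g+\arctan h)
$$

is nonnegative, and is positive wherever $q\ne q'$. Its integral under $P$ is zero because the marginals agree. Hence $q=q'$.

The quantity in the lemma is at most $E|J(q_n)-J(q_n')|$, which therefore tends to zero. ∎

### S3.3 The risk bound

We prove part (b), since part (a) is the case $\mathcal Q=\mathcal Q_c$. Fix $\ell<\ell'<\sigma^2+\inf_{\mathcal Q}\Lambda$. By Lemma S2 and compactness, there are finitely many pairs $(s_u,f_u)$, $u=1,\dots,k$, such that $J_u=J_{s_u,f_u}$ satisfies

$$
\max_uJ_u(q)>\ell'\quad\text{for all }q\in\mathcal Q. \tag{S7}
$$

Take $s=(s_1,\dots,s_k)$ and the prior density $\lambda(t)\propto\prod_u(1-t_u^2/M^2)^4$ on $[-M,M]^k$. The function $\iota_u=-\partial_u^2\log\lambda$ is nonnegative and has prior mean $I_0/M^2$, where $I_0$ is a finite absolute constant.

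Let $\vartheta(t)=\sqrt n\{\tau(P_{n,t})-\tau(P)\}$. Under $(1+\theta^{\mathrm T}s)P$, the outcome mean is

$$
E\{Y(1+\theta^{\mathrm T}s)\mid Z,X,V\}\big/E(1+\theta^{\mathrm T}s\mid Z,X,V).
$$

By Assumption 2, $\tau$ is continuously differentiable in $\theta$ near zero, with gradient $P(\psi s)$ at zero. Hence $\partial_u\vartheta=P(\psi s_u)+o(1)$ uniformly on $[-M,M]^k$.

The range of $\vartheta$ thus lies in a fixed bounded interval, whose squared length we call $M'$. Project $\sqrt n\{\widehat\tau-\tau(P)\}$ onto that interval. The squared error of the projection is at most the truncated loss in (2). It therefore suffices to bound $E\{\mathrm{var}(\vartheta\mid H)\}$ from below.

The derivative of the logarithm of (S2) with respect to $t_u$ is

$$
S_u=\partial_u\log\lambda+n^{-1/2}\sum_{i=1}^ns_{u,t}(O_i),\qquad s_{u,t}=\frac{s_u}{1+n^{-1/2}t^{\mathrm T}s}.
$$

The prior and its derivative vanish at the boundary. Integration by parts gives $E(S_u\mid H)=0$ and

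$$
E(S_u\vartheta\mid H)=-E(\partial_u\vartheta\mid H),\qquad
E(S_u^2\mid H)=E(\iota_u+\mathbb P_ns_{u,t}^2\mid H).
$$

Let $T_u=T_{\Delta f_u}$, and let $F_u,K_u$ be the kernels of Section S3.1 for $f_u$. By (S5), $E(T_u\mid H)=E(T_u\vartheta\mid H)=0$. Apply (S3) with $\Phi=S_u$, and then with $\Phi=T_u$ using (S4). This gives

$$
E(T_uS_u\mid H)=\tfrac14E(\widehat I_{F_u\Delta s_u}\mid H)+o(1),\qquad
E(T_u^2\mid H)=\tfrac14E(\widehat I_{K_u}\mid H)+o(1),
$$

uniformly in $H$.

Any square-integrable $T$ with $E(T\mid H)=0$ satisfies $\mathrm{var}(\vartheta\mid H)\ge2E(T\vartheta\mid H)-E(T^2\mid H)$. Taking $T=T_u-S_u$ yields, for every $u$,

$$
\mathrm{var}(\vartheta\mid H)\ge E(\widehat J_u\mid H)-E(\iota_u\mid H)-o(1),
$$

where

$$
\widehat J_u=2P(\psi s_u)-\mathbb P_ns_u^2+\tfrac12\widehat I_{F_u\Delta s_u}-\tfrac14\widehat I_{K_u}.
$$

The variables $\widehat J_u$ are uniformly bounded. By Lemmas S1 and S3, $E(\widehat J_u\mid H)-J_u(q_n)\to0$ in $L_1$. Maximizing over $u$ before taking expectations, we obtain

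$$
E\{\mathrm{var}(\vartheta\mid H)\}\ge E\{\max_uJ_u(q_n)\}-kI_0/M^2-o(1).
$$

The distance from $q_n$ to $\mathcal Q$ tends to zero in probability under $P$, and hence under the mixture. By (S7), the lower limit of the right side is at least $\ell'-kI_0/M^2$. Since $k$ does not depend on $M$, this exceeds $\ell$ for large $M$. ∎

## S4 The proof of Theorem 3

### S4.1 Approximation by the list

We claim that for each $\eta>0$, some entry satisfies $P(ab)>1-c$ and $\Lambda(ab,g+h)\le\Lambda_c+\eta$. Start from an optimal pair $q=ab$, $e=g+h$. If $Pq=1-c$, we first make the budget constraint strict. There are two cases.

Suppose that $0<a<1$ with positive probability, the case of $b$ being symmetric. Replace $a$ by $a+\delta a(1-a)$. This strictly increases $Pq$, and multiplies $q/(1-q)$ by at most $(1+\delta)/(1-\delta)$.

Otherwise $q$ is the indicator of a rectangle $A\times B$, on which $\varphi=g+h$. Assumption 2 gives $|\varphi|\le C(1+|Y|)$. Fixing a suitable $w\in A$ shows that $h$ is essentially bounded on $B$, and hence $g$ is square integrable on $A$. Set $g=0$ off $A$ and $h=0$ off $B$, and replace $a,b$ by $\max(a,\delta),\max(b,\delta)$. Then $Pq$ increases strictly, and $\Lambda(q,e)\le\delta(1-\delta)^{-1}P(\varphi-e)^2$, which tends to zero with $\delta$.

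Next multiply $a$ by a constant slightly below one. This keeps the budget constraint strict, does not increase $\Lambda(q,e)$, and bounds $1-q$ away from zero. Since $e\in L_2(qP)$, (S1) and dominated convergence allow us to take $g,h$ bounded. Bounded approximation by step functions proves the claim.

### S4.2 Selection of the design

For the first $\lfloor\log n\rfloor$ entries, the function $q(1-q)^{-1}(\varphi-e)^2$ has second moment bounded by a power of $\log n$. By Chebyshev's inequality and a union bound, its pilot average is within $o_p(1)$ of $\Lambda(q,e)$, uniformly over these entries. Likewise, $\widetilde{\mathbb P}q-Pq=o_p(1/\log n)$ uniformly.

With probability tending to one, some entry therefore qualifies and $P\widehat\rho\le c-1/(2\log n)$. The number of links requested is $NP\widehat\rho+O_p(\sqrt n)$, so the budget is respected with probability tending to one. We may now ignore the stopping rule.

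Direct expansion of $\varphi$ gives, for every fit,

$$
\|\widehat\varphi-\varphi\|_2\le C(\|\widehat\pi-\pi\|_2+\|\widehat\mu-\mu\|_2),\qquad
|P\widehat\varphi-\tau|\le C\|\widehat\pi-\pi\|_2\|\widehat\mu-\mu\|_2. \tag{S8}
$$

Replacing $\varphi$ by $\widetilde\varphi$ changes the square root of the pilot criterion by at most $\{\log n\cdot\widetilde{\mathbb P}(\widetilde\varphi-\varphi)^2\}^{1/2}$. Under the conditions of part (b), this is $o_p(1)$. Together with Section S4.1, it follows that

$$
\Lambda(1-\widehat\rho,\widehat e)\to\Lambda_c\quad\text{in probability}. \tag{S9}
$$

### S4.3 Limit distribution

Given the pilot, the remaining $(O_i,R_i)$ are independent and identically distributed, with $E(R_i\mid O_i)=\widehat\rho(O_i)\ge1/\log n$. Given also the other half, each summand in (3) has mean $P\widehat\varphi$ and variance bounded by a power of $\log n$. With (S8), this proves part (a).

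For part (b), consider the average of $R(\widehat\varphi-\varphi)/\widehat\rho$ over either half. By (S8), its conditional mean is $o_p(n^{-1/2})$ and its conditional variance is $o_p(n^{-1})$. Therefore

$$
\widehat\tau_{\rm ts}-\tau=N^{-1}\sum_i\psi_n(O_i,R_i)+o_p(n^{-1/2}),\qquad
\psi_n=\psi+(R/\widehat\rho-1)(\varphi-\widehat e).
$$

Given the pilot, $\psi_n$ has mean zero, variance $\sigma^2+\Lambda(1-\widehat\rho,\widehat e)$, and covariance $P(\psi s)$ with $s$. Its fourth moment is bounded by a power of $\log n$. Lyapunov's theorem and (S9) give joint asymptotic normality of the normalized sums of $\psi_n$ and $s$.

Along a subsequence with $t_n\to t$, the log likelihood ratio of the complete data and flags is

$$
n^{-1/2}\sum_{i=1}^nt^{\mathrm T}s(O_i)-\tfrac12P(t^{\mathrm T}s)^2+o_p(1),
$$

to which the pilot contributes $o_p(1)$. Le Cam's third lemma shifts the limiting mean by $t^{\mathrm T}P(\psi s)$. This equals the limit of $\sqrt n\{\tau(P_{n,t_n})-\tau(P)\}$, which proves part (b). ∎

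## S5 The proof of Theorem 4

*Upper bound.* Take a split in (4) with finite value $\kappa_0$. Put

$$
\alpha=\mathrm{sd}(\varphi_1\mid W),\qquad\beta=\mathrm{sd}(\varphi_2\mid V),\qquad e=E(\varphi_1\mid W)+E(\varphi_2\mid V).
$$

Write $\varphi-e=\varepsilon_1+\varepsilon_2$, where $\varepsilon_1,\varepsilon_2$ are the two conditionally centered parts. If $\kappa_0=0$, then $\varphi$ is additive and $\Lambda_c=0$. Otherwise let $q=\exp\{-c(\alpha+\beta)/\kappa_0\}$. Then $q\in\mathcal Q_c$ and

$$
\Lambda(q,e)\le\frac{\kappa_0}{c}E\frac{(\varepsilon_1+\varepsilon_2)^2}{\alpha+\beta}
\le\frac{\kappa_0}{c}E\Big(\frac{\varepsilon_1^2}{\alpha}+\frac{\varepsilon_2^2}{\beta}\Big)=\frac{\kappa_0^2}{c}.
$$

*The certificate.* For $s$ as in the theorem, the conditional Cauchy–Schwarz inequality gives $E|\varepsilon_1s|+E|\varepsilon_2s|\le\kappa_0$. Hence $es$ is integrable, and $E(es)=0$ by (S1). Thus $E(\varphi s)\le\kappa_0$.

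*Lower limit.* Choose $c_j\downarrow0$ with $\sum_jc_j<\infty$ and $c_j\Lambda_{c_j}\to\ell=\liminf_{c\downarrow0}c\Lambda_c$. Let $q_j=a_jb_j$ and $e_j$ be optimal. Put

$$
\alpha_j=(1-a_j)/c_j,\qquad\beta_j=(1-b_j)/c_j,\qquad x_j=\varphi-e_j .
$$

Then $E\alpha_j\le1$ and $E\beta_j\le1$. Also $q_j\to1$ almost surely, because $\sum_jE(1-q_j)<\infty$. The inequalities

$$
c_jq_j(\alpha_j+\beta_j)\le1-q_j\le c_j(\alpha_j+\beta_j)
$$

give

$$
E\{q_j(\alpha_j+\beta_j)\}\le1,\qquad E\frac{(q_jx_j)^2}{q_j(\alpha_j+\beta_j)}\le c_j\Lambda_{c_j}. \tag{S10}
$$

By Cauchy–Schwarz, $q_jx_j$ is bounded in $L_1$.

The theorem of Komlós (1967) states that an $L_1$-bounded sequence has a subsequence all of whose further subsequences have Cesàro means converging almost surely to one integrable limit. Apply it in turn to $\alpha_j$, $\beta_j$, $q_jx_j$ and $q_j|x_j|$. Call the first three limits $\alpha(W)$, $\beta(V)$ and $x$.

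Since $q_j\to1$ and the Cesàro means of $q_j|x_j|$ are almost surely bounded, those of $x_j$ also converge to $x$. Hence $\Delta(\varphi-x)=0$ almost everywhere, so $\varphi-x=g+h$. Similarly, the Cesàro means of $q_j(\alpha_j+\beta_j)$ converge to $\alpha+\beta$. The function $(x,y)\mapsto x^2/y$ is convex and lower semicontinuous for $y\ge0$. Thus (S10) and Fatou's lemma give

$$
E(\alpha+\beta)\le1,\qquad E\{x^2/(\alpha+\beta)\}\le\ell .
$$

Let $\xi=x/(\alpha+\beta)$, $\varphi_1=g+\alpha\xi$ and $\varphi_2=h+\beta\xi$. This is a split of $\varphi$, and Cauchy–Schwarz gives

$$
\kappa\le E\big\{\alpha E(\xi^2\mid W)^{1/2}+\beta E(\xi^2\mid V)^{1/2}\big\}
\le\big[E(\alpha+\beta)\,E\{(\alpha+\beta)\xi^2\}\big]^{1/2}\le\sqrt\ell .
$$

This completes the proof. ∎

## S6 The proof of Proposition 5

(a) If $\Lambda_c=0$, an optimal pair has $\varphi=e$ on the rectangle $\{q>0\}$, whose probability is at least $Pq\ge1-c$. For the converse, take $q$ to be the indicator of the rectangle.

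(b) Let $Q=qP/Pq$, which is the law of $O$ given $R=0$, and let $u$ be bounded and additive. Differentiating $\Lambda(q,e+\delta u)$ at $\delta=0$ gives $Q(\zeta u)=0$.

For small $|\delta|$, the function $q_\delta=q\exp(\delta u)/Q\{\exp(\delta u)\}$ belongs to $\mathcal Q_c$. Differentiating $\Lambda(q_\delta,e)$ at zero gives $Q\{\zeta^2(u-Qu)\}=0$. Dominated convergence applies because $1-q$ is bounded away from zero. Taking $u$ to be a function of $W$, and then of $V$, proves the claims. ∎

## S7 Calculations for Section 5

In both examples,

$$
\varphi=(2Z-1)(2Y-1)+D\,d(Z,Y).
$$

At $(Z,Y)=(1,1),(1,0),(0,1),(0,0)$, the function $d$ takes the values $-2/3,0,0,2$. Given $D=1$, these points have probabilities $\nu=(9,3,3,1)/16$. Under $\nu$, the function $d$ has mean $-1/4$, second moment $1/2$ and variance $7/16$.

### S7.1 The rare confounder

Here $P(w,1)=p\nu_w$ and $P(w,0)=(1-p)/4$. Hence

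$$
E\{\mathrm{var}(\varphi\mid W)\}=\sum_w\frac{d(w)^2P(w,1)P(w,0)}{P(w,1)+P(w,0)},
$$

$$
E\{\mathrm{sd}(\varphi\mid W)\}=\sum_w|d(w)|\{P(w,1)P(w,0)\}^{1/2}=\tfrac12\{p(1-p)\}^{1/2}.
$$

The split with $\varphi_2=Vd$ gives $\kappa\le p\sqrt7/4$. For the reverse inequality, put

$$
s(w,1)=\frac{4d(w)+1}{\sqrt7},\qquad s(w,0)=-\frac{4p\nu_w}{1-p}\,s(w,1).
$$

Both conditional means of $s$ vanish, and $E(s^2\mid V=1)=1$. Since $4p/(1-p)\le1$, we also have $E(s^2\mid V=0)\le1$ and

$$
E(s^2\mid W=w)=\frac{4p}{1-p}\,\nu_ws(w,1)^2\le1 .
$$

Theorem 4 gives $\kappa\ge E(\varphi s)=p\sqrt7/4$.

### S7.2 The proof of Proposition 6

Take $\varphi_2=V_1d$ and $\varphi_1=(2Z-1)(2Y-1)+X(1-V_1)V_2d$. Then

$$
\kappa\le p\big[E\{(1-V_1)V_2d^2\mid X=1\}\big]^{1/2}+p\sqrt7/4\le(1/2+\sqrt7/4)p .
$$

Theorem 4 gives $\Lambda_c\le3p^2/(2c)$.

Now consider a design that looks up only primary records. We show that its profiles depend only on $w$. The supplementary file can be simulated from the vector $\mathbf N$ of counts of the four values of $V$, using independent randomization. The position of a partner can be simulated from its value, since it is uniform among the unlinked records with that value.

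For each of the at most $(n+1)^4$ fixed count vectors $\mathbf N_0$, run this simulation with $\mathbf N_0$ in place of $\mathbf N$. Stop if a revealed value is incompatible with $\mathbf N_0$. In each such run, the next revealed $V_i$ has law $P(\cdot\mid W_i)$ given the past. Azuma's inequality and a union bound over $\mathbf N_0$ show that, in the actual run,

$$
\sum_iR_i1\{O_i=(w,v)\}=P(v\mid w)\sum_iR_i1\{W_i=w\}+o_p(n).
$$

Thus every profile depends only on $w$. By symmetry, every profile of a design that looks up only supplementary records depends only on $v$.

In each case we select four cells:

- If $q$ depends only on $w$, take $w\in\{(0,0,0),(0,0,1)\}$ and $v\in\{(0,0),(1,0)\}$.
- If $q$ depends only on $v$, take $w\in\{(1,0,0),(1,0,1)\}$ and $v\in\{(0,0),(0,1)\}$.

Each cell has probability at least $p(1-p)/32\ge p/40$. Each selected value of the variable on which $q$ depends has probability at least $1/5$. The budget therefore gives $1-q\le5c\le1/2$, and so $q/(1-q)\ge1/(10c)$ on all four cells.

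On these cells $|\Delta\varphi|=2$. For every additive $e$, the four values of $(\varphi-e)^2$ therefore sum to at least one. It follows that $\Lambda(q)\ge p/(400c)$. The one-sided profiles form a closed subset of $\mathcal Q_c$, so Theorem 2(b) completes the proof. ∎
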